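# Successive Refinement of Privacy-Utility Tradeoffs under Differential Privacy and Hamming Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbol from an alphabet of size $M$ is published in stages of decreasing Hamming distortion. At each stage, everything published so far must satisfy local differential privacy (DP) at the current level. Under mutual information leakage, every known source can be refined without loss. Under DP, this is shown to hold if and only if the nonzero probabilities after the largest are all equal. For source sets with a fixed ordering, the excess distortions that can always be guaranteed are characterized exactly, for any number of stages. In particular, every stage can be kept within a factor $4/3$ of its optimal distortion, or within an additive $(5\sqrt5-11)/2\approx0.0902$, and both constants are sharp. If no excess distortion is allowed, the worst-case excess leakage for a known source is $\log(\sqrt M/4)+o(1)$. Up to an additive constant in the leakage, the same guarantees hold for arbitrary source sets.

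## I. Introduction

A publisher who knows something about the distribution of categorical data can improve on symmetric randomized response [2]. Kalantari, Sankar and Sarwate [1] model this knowledge by a set of distributions and study the least DP leakage compatible with a given Hamming distortion. When the order of the probabilities is known, their optimal mechanism censors the rare symbols. As the distortion decreases, those symbols return to the output alphabet.

Each point of this tradeoff curve describes a publisher who speaks once. We ask whether a publisher can move along the curve. If an optimal coarse version of the data is already public and the privacy requirement is then relaxed, can the censored symbols be brought back at no cost?

In general they cannot. Censoring is useful because it lets the mechanism add little noise. A mechanism with a large output alphabet needs more noise, and a later release cannot restore noise that an earlier one left out. In the worst case an optimal first release leaves no room for improvement, even at a privacy level where a fresh start would be almost exact. A slightly noisier first release avoids this, and we determine how much must be given up.

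### A. Our Contributions

1. We give an exact test for lossless refinement of a known source, and identify the sources that always pass it (Theorem 1).
2. For source sets of Classes I and II of [1], we characterize the excess distortions that can be guaranteed at the optimal leakages. There is one linear inequality for each pair of stages (Theorem 2).
3. We show that the worst-case excess leakage at the optimal distortions is $\frac12\log M-\log4+o(1)$ for known sources (Theorem 3).
4. We extend the last two results to all source sets, including Class III, with a constant loss in leakage (Theorem 4).

The achievability results hold for any number of stages. The converses use only two stages and a known source.

### B. Related Work

The single-stage problem is that of [1]. For a known source, Ghazi et al. [3] show that randomized response on the $k$ most likely symbols is optimal for a suitable $k$. Our Lemma 1 is the form of these results that we need for source sets.

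In source coding, Equitz and Cover [4] prove that finite-alphabet sources are successively refinable under Hamming distortion. Lastras and Berger [5] bound the rate loss under squared error by half a bit. Theorems 1 and 3 answer the corresponding questions for DP and Hamming distortion.

Lossless release at several privacy levels is known for symmetric randomized response [6], [7], for the geometric mechanism [8], and for Laplace and other additive noise [9], [10]. The first of these settles Class I. Wang et al. [11] construct approximately optimal multi-level mechanisms for frequency estimation, and remark that parameters which vary with the privacy level might prevent exact optimality. They also show that certain noise families cannot be degraded by adding independent noise. Our converses apply to all mechanisms, and they come with matching constructions.

Mohammadi and Habernal [12] compare greedy and jointly optimized private releases numerically. Zhang [13] studies one release, at one privacy level, serving many decision problems. The "successive refinement of privacy" of Girgis et al. [14] concerns the secret keys needed for tiered access, which is a different problem.

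We borrow three tools: the Doeblin coefficient (see [15]), the doubling technique of online algorithms, and optimized unary encoding [16].

## II. Preliminaries and Problem Setup

### A. Source sets and mechanisms

Let $X$ take values in $[M]=\{1,\dots,M\}$, $M\ge2$. Logarithms are natural. A *source set* $\mathcal P$ is a nonempty set of distributions on $[M]$. We take it to be closed and convex, which does not affect worst-case distortion. A *known source* is a singleton.

We call $\mathcal P$ *ordered* if, after one relabeling, $P_1\ge\dots\ge P_M$ for all $P\in\mathcal P$. Following [1], $\mathcal P$ is of Class I if it contains the uniform distribution, of Class II if it is ordered and not of Class I, and of Class III otherwise.

A mechanism is a channel $Q(z|x)$, written as a matrix with rows indexed by $x$. It has *budget* $\gamma\ge1$, or *leakage* $\log\gamma$, if $Q(z|x)\le\gamma Q(z|x')$ for all $x,x',z$. If its outputs lie in $[M]$, its *diagonal* is $a_x=Q(x|x)$ and its *accuracy* is

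$$f(a)=\min_{P\in\mathcal P}\sum_xP_xa_x .$$

Its worst-case Hamming distortion is $1-f(a)$. Let $A(\gamma)$ be the largest accuracy at budget $\gamma$, and let $\epsilon^*(\mathcal P,D)$ be the least leakage at which distortion at most $D$ is possible.

*Randomized response on $S\subseteq[M]$* with budget $\gamma$ has two steps. An input outside $S$ is replaced by a uniform element of $S$. Then, with probability $|S|/(\gamma+|S|-1)$, the result is replaced by a fresh uniform element of $S$. The diagonal is $\gamma/(\gamma+|S|-1)$ on $S$ and zero elsewhere.

### B. Release in stages

**Definition 1.** A *release* is a channel from $X$ to $(\hat X_1,\dots,\hat X_L)\in[M]^L$. Its budget and leakage at stage $\ell$ are those of the whole prefix $(\hat X_1,\dots,\hat X_\ell)$. Its distortion at stage $\ell$ is that of $\hat X_\ell$.

Throughout, $1>D_1>\dots>D_L>0$ are target distortions, and

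$$\epsilon_\ell^*=\epsilon^*(\mathcal P,D_\ell),\qquad \gamma_\ell=e^{\epsilon_\ell^*}.$$

A release is *lossless* if it has leakages $\epsilon^*_\ell$ and distortions at most $D_\ell$. A source set is *successively refinable* if it has a lossless release for every choice of targets.

**Remark 1.** Larger output alphabets would not help, since each output can be replaced by the estimate of $X$ computed from the prefix. To construct a release, it suffices to give a Markov chain $X\to Z_L\to\dots\to Z_1$ and post-process each $Z_\ell$ into $\hat X_\ell$. The $\ell$th prefix then inherits the budget of $Z_\ell$. The chain can be generated in order of publication by drawing $Z_{\ell+1}$ given $(X,Z_\ell)$.

### C. The single-stage tradeoff

Define the *profile* of $\mathcal P$ by

$$H(y)=\max\Big\{f(w):w\in[0,1]^M,\ \sum_xw_x\le1+y\Big\},\qquad y\ge0 .$$

It is concave, continuous, positive and nondecreasing, and $H(y)=1$ for $y\ge M-1$. For $y\le M-1$, let $w^y=(1,\dots,1,\rho,0,\dots,0)$ be the row vector with $\rho\in[0,1]$ and sum $1+y$. For ordered sets, $H(y)=f(w^y)$.

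**Lemma 1.** For every source set,

$$A(\gamma)=\max_{0\le y\le M-1}\frac{H(y)}{1+y/\gamma}.\tag{1}$$

The least maximizer is nondecreasing in $\gamma$. For a known source it is an integer.

The proof is in Section V-A. We write $y_\ell^*$ for the least maximizer at $\gamma_\ell$, and $u_\ell^*=y_\ell^*/\gamma_\ell$. Since $A$ is continuous, $A(\gamma_\ell)=1-D_\ell$ whenever $\gamma_\ell>1$.

## III. Main Results

The obstruction to refinement is the Doeblin coefficient

$$s(Z)=\sum_z\min_x\Pr(Z=z\mid X=x),$$

which is the largest probability with which the mechanism can be regarded as ignoring its input.

**Lemma 2.** Let $Z$ have budget $\gamma$. Let $\hat X$ be a post-processing of $Z$ with diagonal $a$, and put $m_x=\min_{x'}\Pr(\hat X=x\mid X=x')$. Then

$$s(Z)\le s(\hat X),\qquad a_x\le1-s(\hat X)+m_x,\tag{2}$$

and, for every nonempty $S\subseteq[M]$,

$$\sum_{x\in S}(1-a_x)\ge(|S|-1)\,s(Z),\qquad\sum_{x\in[M]}a_x\le\gamma\,s(Z).\tag{3}$$

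Take $Z$ to be a prefix of a release. By the first inequality in (3), an early output that is accurate on even two symbols makes $s(Z)$ small. By the second, this limits the number of symbols on which a later output can be accurate.

The next lemma provides the constructions. A *schedule* is a sequence of pairs $(y_\ell,u_\ell)$ with $0<u_\ell\le y_\ell\le M-1$, in which $y_\ell$ is nondecreasing and $u_\ell$ is nonincreasing. One can read $1+y$ as the number of uncensored symbols and $u$ as the odds of an error on each.

**Lemma 3.** For every schedule there is a Markov chain $X\to Z_L\to\dots\to Z_1$ on $[M]$ in which $Z_\ell$ has budget $y_\ell/u_\ell$ and diagonal $w^{y_\ell}/(1+u_\ell)$. When $y_\ell$ is an integer, $Z_\ell$ is randomized response on $[1+y_\ell]$.

These lemmas are proved in Sections V-B and V-C. For Class I we have $H(y)=(1+y)/M$ on $[0,M-1]$, so $y=M-1$ is always optimal in (1). The schedule $(M-1,(M-1)/\gamma_\ell)$ is therefore lossless, as in [6], [7].

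Now consider a known source with $P_1\ge\dots\ge P_n>0$ and all other probabilities zero. Define

$$\theta_k=1+\sum_{x\le k}\Big(\frac{P_x}{P_{k+1}}-1\Big)\quad(1\le k<n),\qquad k(\gamma)=1+\#\{k:\theta_k<\gamma\}.$$

The optimal mechanism with budget $\gamma$ keeps $k(\gamma)$ symbols.

**Theorem 1.** For a known source:

(a) Suppose that $D_1<1-P_1$ and that no $\gamma_\ell$ equals a threshold $\theta_k$. A lossless release exists if and only if $k(\gamma_\ell)/(\gamma_\ell-1)$ is nonincreasing in $\ell$.

(b) The source is successively refinable if and only if $P_2=\dots=P_n$.

The proof is in Section V-D. Thus for $M\ge3$ almost every source suffers a loss. Our main result determines its worst-case size.

**Theorem 2.** Fix targets $D_1>\dots>D_L$ and numbers $\delta_1,\dots,\delta_L\ge0$. The following are equivalent.

(i) For all $i<j$,

$$\frac{\delta_i}{(1-D_i)D_j}+\frac{\delta_j}{D_i-D_j}\ge1.\tag{4}$$

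(ii) Every source set of Class I or II, on every finite alphabet, has a release with leakages $\epsilon_\ell^*$ and distortions at most $D_\ell+\delta_\ell$.

(iii) Every known source, on every finite alphabet, has such a release.

**Corollary 1.** Let $\varphi=(1+\sqrt5)/2$. For source sets of Class I or II, any one of the distortion bounds

$$\tfrac43D_\ell,\qquad D_\ell+\varphi^{-5},\qquad D_\ell+\tfrac12(1-D_\ell)$$

can be met at all stages with leakages $\epsilon_\ell^*$. None of the constants $\frac43$, $\varphi^{-5}$, $\frac12$ can be decreased, even for two stages and known sources.

Both are proved in Section V-E. If $\delta_1=0$, then (4) reads $D_j+\delta_j\ge D_1$. So after an exactly optimal first release, no later improvement can be guaranteed.

The publisher may prefer to meet the targets and pay in leakage. Let $\Delta_M$ be the infimum of the $\Delta\ge0$ such that every known source on $[M]$, for every choice of targets, has a release with leakages $\epsilon_\ell^*+\Delta$ and distortions at most $D_\ell$.

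**Theorem 3.** For $M\ge3$,

$$\frac{M-2}{4\sqrt{M-1}}\le e^{\Delta_M}\le1+\frac{\sqrt{M-1}}4 .$$

Hence $\Delta_M=\frac12\log M-\log4+O(M^{-1/2})$.

The proof is in Section V-F. For Class III there is a further difficulty: the symbols worth keeping at one budget need not be worth keeping at the next. This costs at most a constant in leakage.

**Theorem 4.** Every source set has each of the following:

(a) if (4) holds, a release with leakages $\epsilon_\ell^*+\log6$ and distortions at most $D_\ell+\delta_\ell$;

(b) a release with leakages $\epsilon_\ell^*+\frac12\log M+\log11$ and distortions at most $D_\ell$;

(c) a release with leakages $\epsilon_\ell^*$ and distortions at most $D_\ell+\frac12(1-D_\ell)$.

The proof is in Section V-G. Part (b) is optimal up to the additive constant by Theorem 3, and the factor in (c) is optimal by Corollary 1.

### A. Information theoretic leakage

For a known source, the least mutual information leakage at distortion $D$ is the rate-distortion function $R(D)$. By [4], for every finite-alphabet source under Hamming distortion and all $D_1>D_2$, optimal test channels can be arranged in a Markov chain $X\to\hat X_2\to\hat X_1$. Then $I(X;\hat X_1)=R(D_1)$ and $I(X;\hat X_1,\hat X_2)=R(D_2)$. The excess mutual information leakage is therefore zero on the same sources for which the excess DP leakage grows like $\frac12\log M$.

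**Remark 2.** Block mechanisms do not remove this gap. Suppose a database of i.i.d. records from a known source is published in stages, with DP required only under a change of one record. Place $X$ at a uniformly random position, sample the other records, and keep the outputs at that position. This is a release with the same leakages and the same per-record distortions. All our converses therefore apply.

## IV. Illustration of Results

The source $(0.7,0.15,0.06,0.04,0.03,0.02)$ is an example in [1]. Its thresholds are approximately $4.67$, $13.17$, $20.75$, $28.67$ and $45$. Let $\gamma_1=13$, so that two symbols are kept. Away from the thresholds, Theorem 1 allows a lossless second stage exactly when $\gamma_2\ge6k(\gamma_2)+1$. This fails on

$$(13.17,\,19)\cup(20.75,\,25)\cup(28.67,\,31).$$

Lossless refinement is lost and regained three times as the second budget grows.

For a larger effect, take two symbols of probability $1/4$ and a thousand of probability $1/2000$. Let $\gamma_1=199$ and $\gamma_2=9009$.

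| | First distortion | Second distortion |
|---|---|---|
| Single-stage optima | $0.5025$ | $0.1$ |
| Any release with an optimal first stage | $0.5025$ | more than $0.45$ |
| The schedule $(1,\frac19),(1001,\frac19)$ | $0.55$ | $0.1$ |

In the middle row, optimality forces $a_1=a_2=0.995$ at the first stage. By (3), $s(\hat X_1,\hat X_2)\le0.01$, so the second accuracy is at most $\frac12+\frac{9009\cdot0.01}{2000}<0.55$. The last row gives up less than $0.05$ at the first stage and recovers more than $0.35$ at the second.

## V. Proofs

### A. Proof of Lemma 1: the single-stage tradeoff

Let $a\ne0$ be the diagonal of a mechanism with budget $\gamma$. Put $c=\max_xa_x$ and write $\sum_xa_x=c(1+y)$. Every entry of column $x$ is at least $a_x/\gamma$. Summing a row whose diagonal entry is $c$ gives $c(1+y/\gamma)\le1$. Hence

$$f(a)=c\,f(a/c)\le\frac{H(y)}{1+y/\gamma}.\tag{5}$$

Conversely, let $w$ attain $H(y)$, and put $a=w/(1+y/\gamma)$ and $S_t=\{x:a_x>t\}$. The measure

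$$\mu(dt)=\Big(1+\frac{|S_t|-1}{\gamma}\Big)dt,\qquad0\le t<\max_xa_x,\tag{6}$$

has mass $(1-1/\gamma)\max_xa_x+\sum_xa_x/\gamma\le1$. Draw $t$ from $\mu$ and apply randomized response on $S_t$. With the remaining probability, output a constant. The resulting diagonal is at least $a$, which proves (1).

For $\gamma<\gamma'$, the ratio of the objective at $\gamma'$ to the objective at $\gamma$ is proportional to $(\gamma+y)/(\gamma'+y)$. This is strictly increasing in $y$, so maximizers cannot decrease. For a known source, $H$ is affine between consecutive integers, so the objective is monotone between them and its least maximizer is an integer. ∎

### B. Proof of Lemma 2: the Doeblin coefficient

Let $Q$ be the channel of $Z$ and $W$ the post-processing. Then $m_x\ge\sum_zW(x|z)\min_{x'}Q(z|x')$, and summing over $x$ gives $s(\hat X)\ge s(Z)$. Row $x$ of the channel of $\hat X$ gives $1\ge a_x+s(\hat X)-m_x$. This proves (2), and summing over $x\in S$ gives the first part of (3). Finally,

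$$\sum_xa_x=\sum_z\sum_xQ(z|x)W(x|z)\le\sum_z\max_xQ(z|x)\le\gamma\,s(Z).\qquad∎$$

### C. Proof of Lemma 3: realizing a schedule

Let $C_k$ be the channel that keeps an input in $[k]$ and replaces any other input by a uniform element of $[k]$. Note that $C_kC_{k'}=C_{k'}$ for $k'\le k$. Given $0<u\le y\le M-1$, write $1+y=k+\rho$ with $k$ an integer and $\rho\in(0,1]$. Put

$$C^y=(1-\rho)C_k+\rho C_{k+1},\qquad c=\frac1{1+u},\qquad\eta=\frac{1-c}y\le c,$$

$$R_{y,u}=(c-\eta)\,C^y+\eta\,\mathbf 1w^y,$$

where $\mathbf 1$ is the all-ones column. Each row of $R_{y,u}$ sums to $c+\eta y=1$. Column $x$ of $C^y$ has entries in $[0,w^y_x]$, with $w_x^y$ on the diagonal. So column $x$ of $R_{y,u}$ has entries in $[\eta w_x^y,cw_x^y]$. Thus $R_{y,u}$ has budget $c/\eta=y/u$ and diagonal $cw^y$. For integer $y$ it is randomized response.

It remains to show that $R_{y',u'}$ is a post-processing of $R_{y,u}$ when $u\le u'\le y'\le y$. By passing through the integers between $y$ and $y'$ with $u$ fixed, we may assume $1+y'=k+\rho'$ with $0\le\rho'\le\rho$. Let

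$$V=\frac{\rho'}\rho I+\Big(1-\frac{\rho'}\rho\Big)C_k .$$

Then $C^yV=C^{y'}$. The first $k$ entries of $w^yV$ equal $1+(\rho-\rho')/k$, the next equals $\rho'$, and the rest vanish. Since $y'\le k$, we have $1+(\rho-\rho')/k\le y/y'$. Writing $c',\eta'$ for the parameters of $R_{y',u'}$, we get the entrywise bound

$$\eta\,w^yV\le\frac{1-c}{y'}\,w^{y'}\le\eta'w^{y'}.$$

Also $c'\le c$ and $\eta'\ge\eta$, so $c'-\eta'=\kappa(c-\eta)$ for some $\kappa\in[0,1]$. It follows that

$$R_{y',u'}-\kappa R_{y,u}V=\mathbf 1\omega,\qquad\omega=\eta'w^{y'}-\kappa\eta\,w^yV\ge0 .$$

Comparing row sums shows that $\omega$ has sum $1-\kappa$. Therefore $\kappa V+\mathbf 1\omega$ is a channel, and it takes $R_{y,u}$ to $R_{y',u'}$. ∎

### D. Proof of Theorem 1: lossless refinement

Let $F_k=P_1+\dots+P_k$. At $y=k-1$, the objective in (1) is $\gamma F_k/(\gamma+k-1)$. Its increment from $k$ to $k+1$ has the sign of $\gamma-\theta_k$ for $k<n$, and is negative for $k\ge n$. Moreover,

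$$\theta_k-\theta_{k-1}=F_k\Big(\frac1{P_{k+1}}-\frac1{P_k}\Big)\ge0.\tag{7}$$

Suppose that $\gamma>\theta_1$ is not a threshold, and put $k=k(\gamma)$. Then $y=k-1$ is the unique maximizer in (1), and either $k=n$ or $P_k>P_{k+1}$ by (7). Equality in (5) now forces every optimal mechanism to have diagonal $\gamma/(\gamma+k-1)$ on $[k]$ and zero elsewhere. Under the hypotheses of (a), this applies to every $\gamma_\ell$, and $k_\ell=k(\gamma_\ell)\ge2$.

*1) Converse for (a).* Consider a lossless release and $i<j$. Let $Z$ be the $j$th prefix. Apply the first part of (3) to $\hat X_i$ with $S=[k_i]$, and the second part to $\hat X_j$. This gives

$$\frac{k_i}{\gamma_i+k_i-1}\ge s(Z)\ge\frac{k_j}{\gamma_j+k_j-1},\tag{8}$$

and so $k_i/(\gamma_i-1)\ge k_j/(\gamma_j-1)$.

*2) Achievability for (a).* Following randomized response on $[k_{\ell+1}]$ by $C_{k_\ell}$ gives randomized response on $[k_\ell]$ with the same replacement probability. The outer terms of (8) are these probabilities. By hypothesis, the one required at stage $\ell$ is at least the one at stage $\ell+1$, so a further random replacement reaches it. Remark 1 gives the release.

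*3) Proof of (b).* Stages with $D_\ell\ge1-P_1$ can output the constant $1$. If $P_2=\dots=P_n$, all thresholds coincide, every other stage has $k_\ell=n$, and (a) applies.

Otherwise $\theta_{k-1}<\theta_k$ for some $2\le k<n$. Choose $\gamma_1<\theta_k<\gamma_2$ close to $\theta_k$. These are the optimal budgets for the targets $1-A(\gamma_\ell)$, because $A$ is strictly increasing beyond $\theta_1$. We have $k(\gamma_1)=k<k(\gamma_2)$, so the condition in (a) fails when the budgets are close enough. ∎

### E. Proof of Theorem 2 and Corollary 1: excess distortion

Clearly (ii) implies (iii).

*1) Converse: (iii) implies (i).* Fix $i<j$ and let $K\to\infty$. Take $K$ heavy symbols sharing the mass $(1-D_i)(1+1/K)$ equally, and $K^3$ light symbols sharing the rest equally. Randomized response on the heavy symbols, and on all symbols, shows that

$$\gamma_i\le K^2,\qquad\gamma_j\le(K^3+K-1)\frac{1-D_j}{D_j}.$$

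Take a release as in (iii), and let $s$ be the Doeblin coefficient of its $j$th prefix. By the first part of (3), the heavy symbols contribute at most $(1-D_i)(1-s)+o(1)$ to the accuracy at each of the stages $i$ and $j$. By the second part, the light symbols contribute at most $\gamma_i/K^3=o(1)$ at stage $i$, and at most $sD_i(1-D_j)/D_j+o(1)$ at stage $j$. Rearranging,

$$\frac{\delta_i}{(1-D_i)D_j}\ge\frac s{D_j}-o(1),\qquad\frac{\delta_j}{D_i-D_j}\ge1-\frac s{D_j}-o(1).$$

Adding these proves (4).

*2) Achievability: (i) implies (ii).* We first reduce the choice of a schedule to a condition on pairs of stages. Fix $\lambda\ge1$ and required accuracies $T_\ell\le A(\gamma_\ell)$. By concavity,

$$I_\ell=\{u\in[0,M-1]:H(\lambda\gamma_\ell u)\ge T_\ell(1+u)\}$$

is an interval $[l_\ell,r_\ell]$. It contains $[u_\ell^*/\lambda,u_\ell^*]$.

**Lemma 4.** Suppose $l_j\le r_i$ for all $i<j$. Then either all $T_\ell\le H(0)$, or there are $u_\ell\in I_\ell$ which form a schedule with $y_\ell=\min(\lambda\gamma_\ell u_\ell,M-1)$.

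*Proof.* Put

$$u_\ell=\min_{1\le j\le L}\ r_j\max(1,\gamma_j/\gamma_\ell).\tag{9}$$

Then $u_\ell$ is nonincreasing, $\gamma_\ell u_\ell$ is nondecreasing, and $u_\ell\le r_\ell$. A term with $j\le\ell$ equals $r_j\ge l_\ell$. A term with $j>\ell$ is at least $y_j^*/\gamma_\ell\ge u_\ell^*\ge l_\ell$, by Lemma 1. Thus $u_\ell\in I_\ell$. The $u_\ell$ are either all zero or all positive, which gives the two cases. ∎

In the first case, outputs independent of $X$ suffice. In the second, for an ordered source set, Lemma 3 gives a release with budgets $\lambda\gamma_\ell$ and accuracies $H(y_\ell)/(1+u_\ell)\ge T_\ell$.

We now verify the hypothesis of Lemma 4 for an arbitrary source set, with $\lambda=1$ and $T_\ell=1-D_\ell-\delta_\ell$. Stages with $\gamma_\ell=1$ come first and are served by outputs independent of $X$, so we discard them. Thus $A(\gamma_\ell)=1-D_\ell$.

Suppose that $r_i<u<l_j$ for some $i<j$. Then $u_i^*<u<u_j^*$. Put $c=1/(1+u)$ and $c_\ell=1/(1+u_\ell^*)$, and write $c=(1-\tau)c_i+\tau c_j$ with $0<\tau<1$.

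At stage $i$, monotonicity of $H$ gives $cH(\gamma_iu)\ge(1-D_i)c/c_i$. Since $u\notin I_i$,

$$\delta_i<(1-D_i)\Big(1-\frac c{c_i}\Big)=\tau(1-D_i)\Big(1-\frac{c_j}{c_i}\Big)\le\tau(1-D_i)D_j.\tag{10}$$

The last step uses $c_i\le1$ and $1-D_j=c_jH(y_j^*)\le c_j$.

At stage $j$, the function $t\mapsto tH(\gamma_j(1-t)/t)$ is concave on $(0,1]$, being the restriction to a line of the perspective of $H$. It is at least $1-D_i$ at $c_i$ and equals $1-D_j$ at $c_j$. Since $u\notin I_j$,

$$\delta_j<(1-\tau)(D_i-D_j).\tag{11}$$

Inequalities (10) and (11) contradict (4). This proves (ii) for Class II. Class I has a lossless release. ∎

*3) Proof of Corollary 1.* Write $D=D_i$ and $D'=D_j$.

If $\delta_\ell=\kappa D_\ell$, the left side of (4) is $\kappa$ times

$$\frac{r}{1-D}+\frac1{r-1},\qquad r=D/D'>1 .$$

The infimum is $3$, approached with $r=2$ and $D\to0$.

If $\delta_\ell=\kappa$, put $b=D-D'$. Since $(1-D)+D'=1-b$, the coefficient of $\kappa$ is at least $4/(1-b)^2+1/b$, with equality when $1-D=D'$. This convex function has zero derivative at $b=\varphi^{-3}$, where $1-b=2\varphi^{-2}$. Its minimum is $\varphi^4+\varphi^3=\varphi^5$, attained at $(D,D')=(\varphi^{-1},\varphi^{-2})$.

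If $\delta_\ell=\kappa(1-D_\ell)$, the coefficient is $1/D'+(1-D')/(D-D')$. Both terms exceed $1$, and both approach $1$ as $D\to1$ and then $D'\to1$.

The least $\kappa$ valid for all targets is therefore $\frac13$, $\varphi^{-5}$ and $\frac12$, respectively. ∎

**Remark 3.** For these three guarantees, the minimum in (9) may be replaced by an infimum over all targets $D$ with $\epsilon^*(\mathcal P,D)>0$, with the same proof. Each stage's channel then depends only on its own target. By Remark 1, the publisher need not know the later targets in advance, provided they do not depend on the outputs.

### F. Proof of Theorem 3: excess leakage

*1) Converse.* Suppose that excess leakage $\log\lambda$ always suffices. Let $N=M-2$. For small $\beta>0$, take two symbols of probability $p=(1-\beta)/2$ and $N$ symbols of probability $q=\beta/N$. Put $g=p/(\lambda q)>1$ and choose

$$D_1=1-\frac{2pg}{g+1},\qquad D_2=\frac\beta2 .$$

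Randomized response on $[2]$ and on $[M]$ gives $\gamma_1\le g$ and $\gamma_2\le2(M-1)/\beta$. Hence some release meets these targets with budgets $p/q$ and $2\lambda(M-1)/\beta$.

Apply (2) to $\hat X_1$, with $s=s(\hat X_1)$. Its budget gives $qa_x\le pm_x$, so its accuracy is at most

$$p(2-2s+m_1+m_2)+p\sum_{x>2}m_x=p(2-s).$$

The first target thus forces $s\le2/(g+1)\le4\lambda\beta/(N(1-\beta))$.

The second target forces the diagonal of $\hat X_2$ to have sum at least $N/2$ over the light symbols. Since $s(\hat X_1,\hat X_2)\le s$, (3) gives

$$\frac N2\le\frac{2\lambda(M-1)}\beta\cdot\frac{4\lambda\beta}{N(1-\beta)}.$$

Letting $\beta\to0$ yields $\lambda^2\ge N^2/(16(M-1))$.

*2) Achievability.* Let $\lambda=1+\sqrt{M-1}/4$ and $T_\ell=A(\gamma_\ell)$. Stages with $y_\ell^*=0$ come first and are served by a constant, so we discard them. By Lemma 1, the others have $1\le y_\ell^*\le M-1$. A known source is ordered, so it suffices to check the hypothesis of Lemma 4.

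Suppose that $r_i<u<l_j$ with $i<j$, and put $z_\ell=\lambda\gamma_\ell u$. Then $u_i^*<u<u_j^*/\lambda$, and so $y_i^*<z_i\le z_j<y_j^*$. For $\ell\in\{i,j\}$,

$$H(z_\ell)<T_\ell(1+u),\qquad H(y_\ell^*)=T_\ell(1+u_\ell^*).$$

Using $1/\gamma_i=u_i^*/y_i^*\le u_i^*$, we obtain

$$\frac{H(z_i)-H(y_i^*)}{z_i-y_i^*}<\frac{T_i(u-u_i^*)}{\gamma_i(\lambda u-u_i^*)}\le\frac{T_i\,u_i^*(u-u_i^*)}{(\lambda-1)u}\le\frac{T_iu}{4(\lambda-1)}.$$

With $t=z_j/y_j^*=\lambda u/u_j^*\in(0,1)$, we also obtain

$$\frac{H(y_j^*)-H(z_j)}{y_j^*-z_j}>\frac{T_ju(\lambda-t)}{y_j^*\,t(1-t)}\ge\frac{4T_ju(\lambda-1)}{M-1}=\frac{T_ju}{4(\lambda-1)}.$$

Since $T_j\ge T_i$, the later chord of $H$ is steeper than the earlier one. This contradicts concavity. ∎

### G. Proof of Theorem 4: arbitrary source sets

We replace the missing order by a random one.

**Lemma 5.** For every source set and every schedule with $y_1\ge\frac13$, there is a chain $X\to Z_L\to\dots\to Z_1$ with budgets $6y_\ell/u_\ell$ in which $Z_\ell$ can be post-processed to have accuracy at least

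(i) $H(y_\ell)/(1+u_\ell)$, and also

(ii) $H(y)/(1+y/\gamma)$, for any $0\le y\le\frac13$ and $\gamma\ge1$ with $u_\ell\le1/(3\gamma)$.

*Proof.* By the minimax theorem, $H(1)$ is the sum of the two largest probabilities of some $P^*\in\mathcal P$. Relabel so that $P_1^*\ge P_2^*\ge\cdots$.

For $1\le h\le\lceil\log_2M\rceil$, the polytope defining $H(2^h-1)$ has $0$–$1$ vertices. A maximizer is therefore the mean of the indicator of a random set $S_h$ with $|S_h|\le2^h$. Draw these sets independently of $X$. Order the alphabet by listing symbol $1$, then the new elements of $S_1$, then those of $S_2$, and so on, with any remaining symbols last. The set $S_h$ lies in the first $2^{h+1}-1$ positions.

For stage $\ell$, take the least $h\ge1$ with $y_\ell\le2^h-1$, and put $y_\ell'=\min(2^{h+1}-2,M-1)$. Then $y_\ell\le y_\ell'\le6y_\ell$. The upper bound follows from $y_\ell\ge\frac13$ if $h=1$, and from $y_\ell>2^{h-1}-1$ otherwise.

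Apply Lemma 3 to the schedule $(y_\ell',u_\ell)$ in the random order. Let $Z_\ell$ consist of the order and the reported symbol. Each element of $S_h$ is reported correctly with probability $1/(1+u_\ell)$. The report thus has accuracy at least $H(2^h-1)/(1+u_\ell)$, which proves (i).

For (ii), let $w$ attain $H(y)$ and put $b=\sum_{x\ne1}w_x$. If $b\ge\frac23$, then

$$H(y)\le P_1^*(\tfrac43-b)+P_2^*b\le\tfrac23H(1).$$

The report itself suffices, since its accuracy is at least $H(1)/(1+u_\ell)\ge\frac34H(1)$.

Suppose $b<\frac23$. If the report is $1$, output $1$. Otherwise output each $x\ne1$ with probability $\frac32w_x$, and output $1$ with the remaining probability.

An input $x\ne1$ is reported as $1$ with probability at most $\frac13$. Indeed, if $x$ is uncensored this probability is at most $u_\ell$, and if it is censored the report is uniform on at least three symbols. So the new diagonal has $a_x\ge w_x$ for $x\ne1$. Also,

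$$a_1=1-\frac{3b}2\cdot\frac{u_\ell}{1+u_\ell}\ge1-\frac{3b}{2(3\gamma+1)}\ge1-\frac b{\gamma+y}\ge\frac{\gamma w_1}{\gamma+y}.$$

The last step uses $w_1\le1$ and $w_1+b\le1+y$. Hence $a\ge w/(1+y/\gamma)$, which proves (ii). ∎

*1) Proof of (a).* Section V-E verified the hypothesis of Lemma 4 for arbitrary source sets. Its first case needs no leakage. In the second, take the schedule it provides and replace each pair with $y_\ell<\frac13$ by $(\frac13,1/(3\gamma_\ell))$. This replaces every $u_\ell$ by $\max(u_\ell,1/(3\gamma_\ell))$, so the result is still a schedule, with ratios at most $\gamma_\ell$. Use Lemma 5(i) at the unchanged stages. At the others, use Lemma 5(ii) with the original $y_\ell$ and with $\gamma=\gamma_\ell$.

*2) Proof of (b).* Put $y_0=\sqrt{(M-1)/3}$. Call stage $\ell$ *early* if $y_\ell^*\le y_0$, and *late* otherwise. Let $j$ be the first late stage and $u_0=y_0/\gamma_j$, with $u_0=0$ if no stage is late. Use the schedule

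$$(y_\ell,u_\ell)=\begin{cases}\big(y_0,\ \max(u_0,1/(3\gamma_\ell))\big),&\ell\text{ early},\\ \big(M-1,\ y_0/\gamma_\ell\big),&\ell\text{ late}.\end{cases}$$

Here $y_\ell/u_\ell\le3y_0\gamma_\ell$, so Lemma 5 gives budgets $18y_0\gamma_\ell\le11\sqrt M\,\gamma_\ell$. We check that each stage reaches accuracy $A(\gamma_\ell)$.

- At a late stage, (i) gives $1/(1+y_0/\gamma_\ell)$, which is enough because $y_\ell^*>y_0$.
- At an early stage with $u_\ell=1/(3\gamma_\ell)$, use (i) if $y_\ell^*\ge\frac13$, and (ii) otherwise.
- At an early stage with $u_\ell=u_0$, note that $H(y)/(1+y/\gamma_j)$ is quasi-concave, with its maximum at $y_j^*>y_0\ge y_\ell^*$. Hence (i) gives at least $H(y_\ell^*)/(1+y_\ell^*/\gamma_j)\ge A(\gamma_\ell)$.

*3) Proof of (c).* Let $Z_\ell$ be the optimized unary encoding [16]. This is a random subset of $[M]$ that contains $X$ with probability $\frac12$ and each other symbol with probability $q_\ell=1/(\gamma_\ell+1)$, independently. Its budget is $(1-q_\ell)/q_\ell=\gamma_\ell$. Independently replacing each membership bit of $Z_{\ell+1}$ by a fair coin, with a suitable probability, produces $Z_\ell$. So these sets form a Markov chain.

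Fix $\ell$, and take $a$, $S_t$ and $\mu$ from (6) with $\gamma=\gamma_\ell$ and $y=y_\ell^*$. Draw $t$ from $\mu$ and output a uniform element of $Z_\ell\cap S_t$. Output $1$ if this set is empty or no $t$ is drawn. Given $t$, Jensen's inequality shows that an input $x\in S_t$ is recovered with probability at least

$$\frac12\cdot\frac1{1+(|S_t|-1)q_\ell}\ge\frac12\cdot\frac1{1+(|S_t|-1)/\gamma_\ell}.$$

Integrating against $\mu$ gives a diagonal of at least $a/2$. The accuracy is therefore at least $A(\gamma_\ell)/2\ge(1-D_\ell)/2$. ∎

## VI. Conclusion

The censoring that makes a single private release optimal also obstructs its refinement. For ordered source sets, the inequalities (4) describe the worst-case cost in distortion completely, and this cost never needs to exceed one third of the optimal distortion. The cost in leakage can grow like $\frac12\log M$, whereas under mutual information it is zero for known sources. A publisher who expects to relax the privacy requirement later can gain a great deal by accepting slightly more noise at the start.

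Two questions remain. We do not know whether the term $\log6$ in Theorem 4(a) can be removed, in which case Class III would obey exactly the inequalities (4). It is also open which other distortion measures admit a constant-factor guarantee.
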